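# Counting Outliers without Finding Them: A Cycle Criterion for Paired Comparisons with a Common Flip Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Trimming methods for crowdsourced ranking need the number of outliers, which is rarely known. We determine the comparison graphs on which this number can be estimated consistently. In our model, binary votes follow an arbitrary unknown order, and each vote is reversed independently with the same unknown probability, taken from a fixed closed interval inside $(0,1/2)$. Let $t_\ell$ be the largest number of edge-disjoint cycles of length at most $\ell$, and let $\tau=\max\{1,\max_k t_{2k+1}^{1/(2k)}\}$. We prove that the outlier fraction can be estimated with vanishing worst-case error if and only if $\tau\to\infty$. One polynomial-time estimator, with no tuning parameter, has error $O(1/\tau)$ on every graph. For the flip rate, this is optimal up to a constant on bipartite graphs of bounded degree. We also find the minimax rate for repeated copies of any fixed design containing a cycle. In contrast, locating the outliers consistently requires the average degree to diverge. Outliers can therefore be counted on many designs where no method can locate them.

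## 1 Introduction

Subjective tests are the reference method for measuring the Quality of Experience (QoE) of images and videos. Paired comparison suits such tests because a rater only chooses the better of two stimuli. Crowdsourcing makes these choices cheap to collect [1], and HodgeRank turns them into scores even when most pairs are missing [2]. However, unsupervised raters make mistakes, and an analyst needs to know how many votes are wrong.

The classical way to measure unreliability is to count intransitive triangles [3]. The Transitivity Satisfaction Rate (TSR) brought this idea to QoE [1], but an incomplete design may contain no triangle. Huber-LASSO orders the votes by how suspicious they are [4], and leaves the cutoff to be chosen. Xu, Yan, Huang, Xiong, Huang and Yao [5] proposed the faster procedures iHT and iLTS, which take the number $K$ of outliers as input. For binary votes they also proposed aLTS, which estimates $K$. Their guarantee for aLTS assumes that its iterates already rank the items correctly.

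The simulations in [5] reverse randomly chosen votes, as in the noisy sorting model of Braverman and Mossel [6]. For this model, Mao, Weed and Rigollet [7] estimate the flip rate when pairs are sampled uniformly. On an arbitrary graph with $n$ items, Makarychev, Makarychev and Vijayaraghavan [8] efficiently find an order contradicting at most $(1+\delta)\mathrm{OPT}+n\operatorname{polylog}n$ votes. This is informative about $K$ when the number $N$ of votes is well above $n\operatorname{polylog}n$. These approaches rank first and count afterwards. In other learning problems, Kong and Valiant [9] showed that the noise level can be estimated before a predictor can be learned, under assumptions on the covariates. We know of no earlier characterization of the comparison graphs on which $K$ can be estimated.

This paper gives such a characterization for independent flips with a common rate and a worst-case order. The contributions are as follows:

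1. A polynomial-time estimator of $K/N$ has error $O(1/\tau)$ on every graph, where $\tau$ measures the supply of short edge-disjoint cycles. It never computes a ranking.
2. If $\tau$ stays bounded, no estimator is consistent, whatever its running time.
3. The minimax error for the flip rate is determined up to constants for bipartite designs of bounded degree and for repeated designs.
4. Locating outliers consistently is possible exactly when $N/n\to\infty$. The same condition governs counting if flip rates may differ between votes.

## 2 METHODOLOGY

We first describe the model and the estimator, and then state the guarantees. All proofs are in Appendix A.

### 2.1 Outliers in Binary Comparisons

The comparison graph $G$ is a fixed loopless multigraph on $n$ items, with $N\ge1$ edges, one for each vote. Two votes on the same pair form a cycle of length 2. An unknown total order $\pi$ directs each edge from the better item to the worse. The orientations obtained this way are exactly the acyclic ones.

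Each vote reports the direction of its edge, reversed independently with probability $p<1/2$. As in [5], the reversed votes are the *outliers*. Their number is $K$, and we write $\lambda=1-2p$.

Fix $I=[p_0,p_1]$ with $0<p_0<p_1<1/2$, and define
$$
R(G)=\inf_{\hat p}\ \sup_{\pi,\ p\in I}\mathbb E|\hat p-p| .
$$
Since $K$ is binomial,
$$
\mathbb E|K/N-p|\le \frac1{2\sqrt N}. \tag{1}
$$
Hence the minimax error for $K/N$ differs from $R(G)$ by at most $1/(2\sqrt N)$.

Let $t_\ell$ be the largest number of edge-disjoint cycles of length at most $\ell$ in $G$. The *cycle index* of $G$ is
$$
\tau=\tau(G)=\max\Big\{1,\ \max_{k\ge1}t_{2k+1}^{1/(2k)}\Big\}. \tag{2}
$$
It satisfies $1\le\tau\le\sqrt N$ and $t_\ell\le\tau^\ell$.

A *traversal* $\vec C$ is a cycle with one of its two directions of travel. Let $B_\pi(\vec C)$ be the set of its edges that $\pi$ directs against the traversal. This set is never empty, and the sets for the two traversals partition the cycle. For a multigraph $H$ containing a cycle, put
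$$
b(H)=\max_\pi\ \min_{\vec C\text{ in }H}|B_\pi(\vec C)| .
$$
Thus any acyclic orientation of $H$ can be made cyclic by at most $b(H)$ reversals. For a single cycle of length $\ell$, we have $b(H)=\lfloor\ell/2\rfloor$. Orientations with many edges in each direction on every cycle were studied by Pretzel [10].

### 2.2 Minimum Distance Estimation with Unknown $K$

Suppose $G$ contains $t$ edge-disjoint copies of a multigraph $H$ that has $m$ edges and contains a cycle. The votes on each copy form a pattern in $\{\pm1\}^m$. For a distribution $\nu$ on patterns, let $T_q\nu$ be the distribution obtained by reversing each coordinate independently with probability $q$.

> **Algorithm 1: Minimum Distance (MD)**
>
> **Input:** the votes on $t$ edge-disjoint copies of $H$.
>
> 1. Form the empirical distribution $\hat h$ of the $t$ patterns.
> 2. For each $q\in\{j/(2mt):0\le j\le mt\}$, minimize $\|\hat h-T_q\nu\|_1$ over distributions $\nu$ on acyclic patterns. This is a linear program.
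>
> **Return** a value $\hat p=q$ with the smallest minimum.

Fitting a mixture of admissible choice patterns with a constant error rate goes back at least to Harless and Camerer [11]. Inverting $T_q$ is standard in population recovery [12]. Here these ideas give the following bound.

**Proposition 1.** *For every order and every $p\in[0,1/2)$, Algorithm 1 satisfies, with $b=b(H)$,*
$$
\mathbb E|\hat p-p|\le(4/\lambda)^{m/b}\;t^{-1/(2b)} .
$$

For a cycle, $m/b\le3$ regardless of its length. So the leading constant stays bounded even when the available cycles grow with $N$. This suggests an estimator for arbitrary graphs.

> **Algorithm 2: cycle-based Minimum Distance (cMD)**
>
> **Input:** $G$ and the votes.
>
> 1. Ignoring the votes, repeatedly remove the edges of a shortest cycle until a forest remains. Let $g_\ell$ be the number of removed cycles of length $\ell$.
> 2. Put $\hat\tau=\max\{1,\max_{\ell\ge2} g_\ell^{1/(2\lfloor\ell/2\rfloor)}\}$.
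> 3. If $\hat\tau<2$, set $\hat p=1/4$. Otherwise choose a maximizing $\ell$ and run Algorithm 1 on the removed cycles of that length.
>
> **Return** $\hat p$ and $\hat K=N\hat p$.

### 2.3 Consistency of cMD

Put $c_I=\frac14(1-2p_0)\min\{p_0,\,p_1-p_0\}$.

**Theorem 1 (Error bounds on every graph).** *Let $G$ have cycle index $\tau$ and chromatic number $\chi$.*

*(a) cMD runs in polynomial time. For every order and every $p\in[0,1/2)$,*
$$
\max\Big\{\mathbb E|\hat p-p|,\ \frac{\mathbb E|\hat K-K|}{N}\Big\}\le\frac{200}{\lambda^3\tau}.
$$

*(b) We have $R(G)\ge c_I(8\tau)^{-4\chi}$ and $\chi\le13\tau^2$.*

The two bounds give our main result.

**Theorem 2 (When outliers can be counted).** *In the model of Section 2.1, consider any sequence of comparison graphs with $N\to\infty$. The following are equivalent.*

1. *Some estimator satisfies $\sup_{\pi,\,p\in I}\mathbb E|\hat K-K|=o(N)$.*
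2. *cMD satisfies this bound.*
3. *$\tau\to\infty$.*
4. *For every fixed $\varepsilon\in(0,1)$, keeping each edge independently with probability $\varepsilon$ leaves a cycle with probability tending to one.*

The lower bound must also defeat estimators that combine overlapping cycles of all lengths. Two lemmas make this possible. The first shows that scarcity of *disjoint* cycles limits the number of *all* cycles, with no assumption on degrees.

**Lemma 1.** *Every multigraph $G$ has at most $(5\tau)^{4\ell}$ cycles of length $\ell$. Every subgraph with $h$ vertices has at most $6\tau^2h$ edges.*

The second shows that, when cycles are scarce, additional outliers can be disguised as a change of the true order.

**Lemma 2.** *For an order $\pi$ and $\delta\in(0,1]$, define*
$$
w_e=\sum_{\vec C:\ e\in B_\pi(\vec C)}\delta^{|B_\pi(\vec C)|}.
$$
*If $\|w\|_2\le1/2$, then $R(G)\ge c_I\delta$.*

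**Remark 1.** Lemma 1 gives $\tau\ge\sqrt{N/(6n)}$. So cMD has error $O(\lambda^{-3}\sqrt{n/N})$ on every graph, with no logarithmic factor. It is consistent whenever the average degree diverges, however slowly.

**Remark 2.** One may take $G$ to consist of the votes of one rater who errs independently at a personal rate. Theorem 2 then says exactly when that rate can be estimated from the rater's own votes. This is the screening task for which TSR is used.

### 2.4 Exact Rates

Call $G$ *balanceable* if some order satisfies $|B_\pi(\vec C)|\ge\lfloor|C|/2\rfloor$ for every traversal. A bipartite graph is balanceable: put one side above the other. So is a graph in which each edge lies on at most one cycle, since its cycles can be oriented separately.

**Theorem 3 (Minimax rates).**

*(a) If $G$ is balanceable and has maximum degree $\Delta$, then*
$$
\frac{c_I}{16\Delta^2\,\tau}\le R(G)\le\frac{200}{(1-2p_1)^3\,\tau}.
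$$

*(b) If $G$ consists of $t$ vertex-disjoint copies of a fixed multigraph $H$ containing a cycle, then*
$$
R(G)\asymp t^{-1/(2b(H))},
$$
*with constants depending only on $H$ and $I$. Algorithm 1 attains this rate.*

**Remark 3.** Part (b) describes a study that uses one design for many reference videos, each with its own unknown order. We have $b(H)\ge2$ exactly when $H$ has an acyclic orientation in which no edge is bypassed by another directed path. Hence the rate is $t^{-1/2}$ exactly when $H$ is *not* the undirected Hasse diagram of a partial order. Recognizing such diagrams is NP-complete [13], so computing the exact exponent from $H$ is NP-hard.

### 2.5 Counting versus Locating

Let $O$ be the set of outliers.

**Theorem 4.** *For any sequence of comparison graphs without isolated items and with $N\to\infty$, the following are equivalent.*

1. *$N/n\to\infty$.*
2. *Some estimator $\hat O$ satisfies $\sup_{\pi,\,p\in I}\mathbb E|\hat O\,\triangle\,O|=o(N)$.*
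3. *When votes are reversed independently with separate unknown rates $p_e\in I$, some estimator satisfies $\sup_{\pi,\,(p_e)}\mathbb E|\hat K-K|=o(N)$.*

**Remark 4.** Theorem 4 places no limit on running time, and its positive direction is a standard union bound. Its negative direction shows that Theorem 2 reaches beyond what can be obtained by locating outliers. It also shows that the common-rate assumption in Theorem 2 cannot simply be dropped.

## 3 EXAMPLES

The examples here are consequences of the theorems. We report no numerical experiments.

### 3.1 Standard Designs

In the table, grids grow in both directions. In a chain of cycles, consecutive cycles share one vertex and the maximum degree is at most 4.

| Design | Order of $\tau$ | Order of $R(G)$ |
|---|---|---|
| Forest, or girth at least $c\log N$ for fixed $c>0$ | $1$ | $1$ |
| Complete graph, or triangular grid | $N^{1/2}$ | $N^{-1/2}$ |
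| Square grid | $N^{1/4}$ | $N^{-1/4}$ |
| Hexagonal grid | $N^{1/6}$ | $N^{-1/6}$ |
| Chain of $t$ cycles of length $\ell$ | $t^{1/(2\lfloor\ell/2\rfloor)}$ | $t^{-1/(2\lfloor\ell/2\rfloor)}$ |

The first row follows from Theorem 1. The second combines Theorem 1(a) with the usual $N^{-1/2}$ lower bound for a binomial proportion. The remaining rows follow from Theorem 3(a), uniformly in $\ell$.

On all three grids the outliers can be counted with error $o(N)$. By Theorem 4, every method for locating them makes $\Omega(N)$ expected mistakes in the worst case.

### 3.2 Comparison with aLTS

Take a chain of $t$ triangles, so that $N=3t$. The output of aLTS is at most its initial count of votes that disagree with the least squares scores.

Least squares decouples over the triangles. On a triangle with transitive votes, the fitted differences are $2/3$, $2/3$ and $4/3$, and all agree in sign with the votes. A triangle has cyclic votes with probability $p(1-p)^2+p^2(1-p)=p(1-p)$. Therefore
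$$
\mathbb E\hat K_{\rm aLTS}\le3t\,p(1-p)=\mathbb EK-p^2N .
$$
So aLTS is inconsistent on this design, while cMD estimates $K$ with error $O(\sqrt N)$.

### 3.3 Discussion

Our risk is a worst case over orders, so the design may be related to item quality in any way. The lower bounds in Theorems 1–3 do not cover experiments in which items are assigned to vertices at random.

Theorem 2 holds for all graphs, but the rate in Theorem 1 is not always tight. For bounded chromatic number, its two bounds agree up to a fixed power. For large chromatic number they are further apart, and the exact rate remains open. The constants have not been optimized.

## 4 CONCLUSIONS

For binary comparisons with independent flips at a common rate, the outlier fraction can be estimated consistently over all orders exactly when the cycle index diverges. A single polynomial-time procedure succeeds in all such cases. It extends triangle-based reliability checks to incomplete and imbalanced designs and needs no estimate of the ranking.

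## A Proofs

**Proof (Proposition 1).** We first separate different flip rates. Let $0\le q<q'\le1/2$, and let $\nu,\nu'$ be distributions on acyclic patterns. Put $\delta=(q'-q)/(1-2q)$. Then $q'-q\le\delta\le1/2$ and $T_{q'}=T_qT_\delta$.

Every acyclic pattern has a traversal with at most $b$ opposing edges. Reversing these edges, and no other edge of that cycle, creates a directed cycle. So $T_\delta\nu'$ gives mass at least $\delta^b2^{-m}$ to cyclic patterns, while $\nu$ gives them none. Hence
$$
\|\nu-T_\delta\nu'\|_1\ge2\,\delta^b\,2^{-m}.
$$
The inverse of $T_q$ is the $m$-fold tensor power of
$$
\frac1{1-2q}\begin{pmatrix}1-q&-q\\-q&1-q\end{pmatrix},
$$
so its $\ell_1$ operator norm is $(1-2q)^{-m}$. It follows that
$$
\|T_q\nu-T_{q'}\nu'\|_1\ge2\Big(\frac{1-2q}{2}\Big)^m(q'-q)^b. \tag{3}
$$

Now let $\nu^*$ be the empirical distribution of the true patterns. Put $h=T_p\nu^*$ and $S=\|\hat h-h\|_1$. The copies are edge-disjoint, so their votes are independent. Thus $\mathbb E\hat h=h$ and $\operatorname{Var}\hat h(y)\le h(y)/t$ for each pattern $y$. By Cauchy–Schwarz, $\mathbb ES\le\sqrt{2^m/t}$.

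Some grid point $q_0$ is within $1/(2mt)$ of $p$. Coupling the flips gives $\|T_{q_0}\nu^*-h\|_1\le2m|q_0-p|\le1/t$. The minimizer $(\hat p,\hat\nu)$ therefore satisfies
$$
\|T_{\hat p}\hat\nu-T_p\nu^*\|_1\le2S+1/t .
$$
Apply (3), using $1-2\min\{p,\hat p\}\ge\lambda$, and take expectations. Since $m\ge2$,
$$
\mathbb E|\hat p-p|^b\le\tfrac32(2/\lambda)^m\sqrt{2^m/t}\le(4/\lambda)^m\,t^{-1/2}.
$$
Jensen's inequality completes the proof. ∎

**Proof (Lemma 1).** Run Step 1 of Algorithm 2. Let $r(e)$ be the length of the removed cycle containing $e$, with $r(e)=\infty$ for edges of the final forest. We use two facts:
$$
\#\{e:r(e)=j\}=jg_j\le j\tau^j,
\qquad
\min_{e\in C}r(e)\le|C|\quad\text{for every cycle }C. \tag{4}
$$
For the second, consider the first removal that touches $C$. At that moment $C$ is intact, so the removed cycle is no longer than $C$.

Call a path of length $g\ge0$ *safe* if all its edges have $r(e)>2g$. A safe path is determined by its endpoints and its length. Indeed, the union of two distinct such paths would contain a cycle of length at most $2g$, contrary to (4).

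*Marking a cycle.* Let $C$ have length $\ell$. Start with all its edges marked, and examine them once each in nonincreasing order of $r$. When $e$ is examined, proceed as follows.

- If $e$ is the only marked edge, keep it marked.
- Otherwise, let $g$ be the length of the maximal unmarked path that would contain $e$ if $e$ were unmarked. Unmark $e$ exactly when $r(e)>2g$.

Every maximal unmarked path stays safe. This is because, when $e$ is unmarked, all other edges of its path were examined earlier and have value at least $r(e)$.

We claim that at the end
$$
\sum_{e\text{ marked}}r(e)\le4\ell. \tag{5}
$$
Suppose one mark remains. If it was kept by the first rule, it minimizes $r$ on $C$, so $r(e)\le\ell$ by (4). If it was kept by the second rule, then $r(e)\le2\ell$.

Suppose instead that at least two marks remain. Each was kept by the second rule, and unmarked paths only grow. So $r(e)\le2(1+g_e^-+g_e^+)$, where $g_e^\pm\ge0$ are the lengths of the final unmarked paths on either side of $e$. Each unmarked path borders two marks, and summing gives (5).

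*Encoding a cycle.* Traverse $C$ starting at a marked edge. Record the marked positions, and the sequence of marked edges with their directions of travel. This gives the endpoints and length of each unmarked path. Those paths are safe, so the record determines $C$.

There are at most $2^\ell$ choices of positions. To count the sequences, give a directed edge with finite $r(e)$ the weight $(4\tau)^{-r(e)}$. By (4), the total weight of these directed edges is at most
$$
\sum_{j\ge2}2j\,4^{-j}=\frac7{18}<\frac12 .
$$
Weight a sequence by the product of its edge weights. All nonempty sequences together have weight at most 1, and each sequence satisfying (5) has weight at least $(4\tau)^{-4\ell}$. So the number of cycles of length $\ell$ is at most $2^\ell(4\tau)^{4\ell}\le(5\tau)^{4\ell}$.

*Density.* We use the Moore bound: a multigraph on $h$ vertices with no cycle of length at most $2k$ has at most $h(h^{1/k}+1)$ edges. Otherwise it has a subgraph of minimum degree greater than $h^{1/k}+1$. The paths of length $k$ from one vertex of that subgraph then have more than $h$ distinct endpoints, which is impossible.

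Take a subgraph of $G$ with $h\ge2$ vertices and $m$ edges, and put $u=m/(2h)-1$. If $u<2$, then $m<6h$ and we are done. Otherwise let $k\ge1$ be least with $u^k\ge h$, so that $h>u^{k-1}$.

Remove a maximal edge-disjoint family of cycles of length at most $2k$. By the Moore bound, at most $h(u+1)=m/2$ edges remain. Hence at least $m/2\ge uh>u^k$ edges were removed, and
$$
\tau^{2k}\ge t_{2k}\ge\frac{u^k}{2k}\ge(u/2)^k .
$$
Thus $m/h=2u+2\le4\tau^2+2\le6\tau^2$. ∎

**Proof (Lemma 2).** We use two inequalities for independent bits.

- *Harris's inequality* [14]: if $A$ is an increasing event and $A'$ a decreasing event, then $\mathbb P(A\cap A')\le\mathbb P(A)\mathbb P(A')$.
- *Bounded differences* [15]: if changing bit $e$ changes $f$ by at most $c_e$, then $\mathbb Ee^{s(f-\mathbb Ef)}\le\exp(s^2\sum_ec_e^2/8)$ for all real $s$.

Our use of the first follows an argument of Boppana and Spencer [16].

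Put $\eta=\delta\min\{p_0,p_1-p_0\}$ and $p'=p_0+(1-2p_0)\eta$, so that $p'\in I$. Take independent bits $D_e\sim\mathrm{Bernoulli}(\eta)$ and $\xi_e\sim\mathrm{Bernoulli}(p_0)$, and set $W_e=D_e\oplus\xi_e$. Generate votes by reversing the orientation of $\pi$ wherever $W_e=1$. Their law $P$ is that of the model with order $\pi$ and rate $p'$.

View $D$ as an edge set, and let $\mathcal A$ be the event that it contains none of the sets $B_\pi(\vec C)$. On $\mathcal A$, reversing $D$ leaves the orientation of $\pi$ acyclic, because creating the directed cycle $\vec C$ requires reversing all of $B_\pi(\vec C)$. So the law $Q$ of the votes given $\mathcal A$ is a mixture of model laws with rate $p_0$. By Bayes' rule,
$$
L:=\frac{dQ}{dP}=\frac{Z(W)}{\mathbb EZ(W)},\qquad Z(W)=\mathbb P(\mathcal A\mid W)>0,
$$
where expectations are under $P$.

Given $W$, the bits $D_e$ are independent, and
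$$
\mathbb P(D_e=1\mid W)\le\max\Big\{\frac{\eta(1-p_0)}{p'},\ \frac{\eta p_0}{1-p'}\Big\}\le\frac\eta{p_0}\le\delta .
$$
Let $\mathcal A_e$ be the event that $D$ contains none of those sets $B_\pi(\vec C)$ which omit $e$. Put $Z_e=\mathbb P(\mathcal A_e\mid W)$, and note that $Z_e$ does not depend on $W_e$.

The event $\mathcal A_e$ is decreasing in $D$. For every edge set $B$, Harris's inequality gives
$$
\mathbb P(\{B\subseteq D\}\cap\mathcal A_e\mid W)\le\delta^{|B|}Z_e .
$$
Summing over the sets $B_\pi(\vec C)$ that contain $e$, we obtain
$$
(1-w_e)Z_e\le Z\le Z_e .
$$
Since $w_e\le1/2$, changing $W_e$ changes $f=\log Z$ by at most $-\log(1-w_e)\le2w_e$. Jensen's inequality and bounded differences now give
$$
\mathbb EL^2\le\mathbb Ee^{2(f-\mathbb Ef)}\le e^{2\|w\|_2^2}\le e^{1/2}<2 .
$$
Hence $\mathrm{TV}(P,Q)\le\frac12\sqrt{\mathbb EL^2-1}\le\frac12$. For any estimator,
$$
\mathbb E_P|\hat p-p'|+\mathbb E_Q|\hat p-p_0|\ge(p'-p_0)\big(1-\mathrm{TV}(P,Q)\big)\ge\frac{p'-p_0}2 .
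$$
Each term on the left is at most the estimator's worst-case risk. So $R(G)\ge(p'-p_0)/4=c_I\delta$. ∎

**Proof (Theorem 1).** (a) By (4), every cycle of length at most $2k+1$ contains an edge with $r(e)\le2k+1$. Therefore
$$
t_{2k+1}\le\sum_{\ell=2}^{2k+1}\ell g_\ell\le k(2k+3)\,\hat\tau^{2k}\le(3\hat\tau)^{2k},
$$
and so $\tau\le3\hat\tau$.

If $\hat\tau<2$, then $\tau<6$ and $|\hat p-p|\le1/4\le192/(\lambda^3\tau)$. Otherwise apply Proposition 1 to the chosen cycles, which were selected without looking at the votes. Here $m=\ell$ and $b=\lfloor\ell/2\rfloor\ge\ell/3$, so
$$
\mathbb E|\hat p-p|\le\frac{64}{\lambda^3\hat\tau}\le\frac{192}{\lambda^3\tau}.
$$
The bound for $\hat K$ follows from (1) and $\tau\le\sqrt N$.

Shortest cycles can be found by breadth-first search. When Algorithm 1 is called, $g_\ell\ge4^{\lfloor\ell/2\rfloor}$, so there are $2^\ell\le2g_\ell\le N$ patterns. There are at most $N+1$ grid points, and each linear program has polynomial bit size. The running time is therefore polynomial.

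(b) By Lemma 1, every subgraph has a vertex of degree at most $12\tau^2$. Greedy coloring gives $\chi\le13\tau^2$.

As in Minty [17], order the items by the classes of a proper $\chi$-coloring. Along any traversal, at most $\chi-1$ consecutive edges agree with this order. Hence $|B_\pi(\vec C)|\ge|C|/\chi$.

Take $\delta=(8\tau)^{-4\chi}$. The two sets $B_\pi(\vec C)$ of a cycle partition it, so Lemma 1 gives
$$
\|w\|_2\le\|w\|_1\le\sum_{\ell\ge2}\ell\,(5\tau)^{4\ell}(8\tau)^{-4\ell}\le\sum_{\ell\ge2}\ell\,4^{-\ell}<\frac12 .
$$
Lemma 2 completes the proof. ∎

**Proof (Theorem 2).** Theorem 1(a) gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate.

Suppose statement 3 fails, so that $\tau\le T$ along a subsequence. By Theorem 1(b), $R(G)$ stays bounded away from zero there. By (1), statement 1 fails. Moreover, take $\varepsilon=(5T)^{-4}/4$. Lemma 1 bounds the expected number of surviving cycles by $\sum_{\ell\ge2}4^{-\ell}=1/12$, so statement 4 also fails.

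Finally suppose $\tau\to\infty$, and choose $k$ attaining the maximum in (2). There are $\tau^{2k}$ edge-disjoint cycles of length at most $2k+1\le3k$. They survive independently, so the probability that none survives is at most $\exp(-(\tau^2\varepsilon^3)^k)$. This tends to zero, which proves statement 4. ∎

**Proof (Theorem 3).** The upper bounds are Theorem 1(a) and Proposition 1.

(a) Use an order witnessing that $G$ is balanceable. Let $a_k(e)$ be the number of cycles through $e$ of length $2k$ or $2k+1$. Choosing the other edges successively gives $a_k(e)\le2\Delta^{2k}$.

Take a maximal edge-disjoint family of cycles of length at most $2k+1$. It has at most $(2k+1)\tau^{2k}$ edges, and every cycle of length $2k$ or $2k+1$ contains one of them. So there are at most $2(2k+1)\Delta^{2k}\tau^{2k}$ such cycles, each with at most $2k+1$ edges. Therefore
$$
\|a_k\|_2^2\le\|a_k\|_\infty\|a_k\|_1\le4(2k+1)^2\Delta^{4k}\tau^{2k}.
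$$
For each cycle through $e$, exactly one traversal has $e\in B_\pi(\vec C)$. Hence $w_e\le\sum_k\delta^ka_k(e)$. With $\delta=1/(16\Delta^2\tau)$,
$$
\|w\|_2\le\sum_{k\ge1}2(2k+1)\,16^{-k}<\frac12 ,
$$
and Lemma 2 applies.

(b) Let $H$ have $m$ edges and $c$ cycles, and write $b=b(H)$. In each copy use an order attaining $b(H)$. Then $w_e\le c\delta^b$, so $\|w\|_2^2\le tmc^2\delta^{2b}$. Apply Lemma 2 with $\delta=(4mc^2t)^{-1/(2b)}$. ∎

**Proof (Theorem 4).** Suppose first that $N/n\to\infty$, and allow separate rates $p_e\in I$. Put $\lambda_1=1-2p_1$. Choose an acyclic orientation contradicting the fewest votes, and let $\hat O$ be the set of those votes. Then $|\hat O\triangle O|$ is the number of edges on which the chosen and true orientations differ.

An acyclic orientation is determined by its out-degrees. Indeed, two orientations with equal out-degrees differ on a union of directed cycles. So the number $A$ of acyclic orientations satisfies
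$$
A\le\prod_v(1+\deg v)\le(1+2N/n)^n .
$$
By Hoeffding's inequality, an orientation that is wrong on $j$ edges does at least as well as the truth with probability at most $e^{-\lambda_1^2j/2}$. A union bound and integration give
$$
\mathbb E|\hat O\triangle O|\le\frac{2(1+\log A)}{\lambda_1^2}=o(N).
$$
This proves statement 2, and also statement 3 with $\hat K=|\hat O|$.

Now suppose $N\le an$ along a subsequence, and put $\Delta=\lceil4a\rceil$. At least $n/2$ vertices have degree at most $\Delta$. They contain an independent set $U$ with
$$
|U|\ge\frac n{2(\Delta+1)}=\Omega(N).
$$
For each $v\in U$ choose a neighbor $u(v)$, which lies outside $U$. Fix an order of the items outside $U$, and insert each $v$ into the gap just above or just below $u(v)$. This choice affects only the true direction of the votes between $v$ and $u(v)$. Call these votes the *bundle* of $v$. The bundles are disjoint, and each has between 1 and $\Delta$ votes.

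*Statement 2 fails.* Choose the positions by independent fair coins, and use the common rate $p_0$. Given all votes, each position of $v$ has probability at least $p_0^\Delta/2$. So any rule misclassifies a given vote of each bundle with at least this probability, and it makes $\Omega(N)$ expected mistakes.

*Statement 3 fails.* Put $\bar p=(p_0+p_1)/2$. For a bundle of size $m$, let $P_+$ and $P_-$ be the laws of its votes at rate $\bar p$, with $v$ above and below $u(v)$ respectively. For $\theta\in\{p_0,p_1\}^m$, let $P_\theta$ be the law with $v$ above and rates $\theta$.

The laws $P_\theta$ form a tensor product basis of $\mathbb R^{2^m}$, and $P_+=2^{-m}\sum_\theta P_\theta$. Hence, for some $\varepsilon>0$ depending only on $\Delta$ and $I$,
$$
Q_m=\frac{P_+-\varepsilon P_-}{1-\varepsilon}
$$
has positive coefficients in this basis for every $m\le\Delta$. The coefficients sum to one, so $Q_m$ is a mixture of the $P_\theta$.

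Consider two priors.

- Under the first, every $v$ is above $u(v)$ and every rate is $\bar p$.
- Under the second, the bundles are treated independently. With probability $\varepsilon$, $v$ is below $u(v)$ and its bundle has rate $\bar p$. Otherwise $v$ is above, and the rates are drawn from the mixture giving $Q_m$. All other votes have rate $\bar p$.

Both priors give the votes the same law. However, the expected number of outliers in a bundle is $m\bar p$ under the first and
$$
\varepsilon m\bar p+\big(m\bar p-\varepsilon m(1-\bar p)\big)=m\bar p-\varepsilon m(1-2\bar p)
$$
under the second. Thus $\mathbb EK$ differs by at least $\varepsilon(1-2\bar p)|U|=\Omega(N)$ between the priors. Any estimator $\hat K\in[0,N]$ has the same mean under both, so its expected error is $\Omega(N)$ under at least one of them. ∎
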